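# $T$-optimal designs for discrimination between two polynomial models in one and several factors

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study $T$-optimal designs for discriminating between polynomial regression models of degree $n-2$ and $n$. For one factor, Dette, Melas and Shpilev [*Ann. Statist.* **40** (2012) 188–205] found these designs explicitly when the ratio $b$ of the two highest coefficients satisfies $|b|\le n\tan^2(\pi/2n)$. We solve the two-factor problem on the circle, which contains their problem and in which $b$ is complex, for all $n$ and all $b$. If $b$ lies in a star of $2n$ segments, the optimal designs are elementary, and we list all of them. For every other $b$ the optimal design is unique, and its support, weights and criterion value are expressed by theta functions. In particular, the restriction on $b$ in the one-factor problem is removed. The same designs are optimal on the disc for an explicit full-dimensional class of models. On the ball in any dimension $d\ge3$, they are optimal for a nonempty open set of models. As a by-product we determine a threshold for Fourier regression that was previously found numerically.

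## 1. Introduction

When several regression models are plausible, the choice of experimental conditions largely decides whether the data can tell them apart. Designs for this purpose go back to Hunter and Reiner (1965) and Stigler (1971). The $T$-optimality criterion of Atkinson and Fedorov (1975) maximizes the lack of fit of one model when the other is true. The gain over standard designs can be large. Table 1 gives the efficiency of the usual equidistant design for a two-factor experiment on the circle, calculated from the results below. In these examples it needs at least twice as many observations as the $T$-optimal design to reach the same noncentrality parameter.

**Table 1.** *$T$-efficiency of an equidistant design with more than ten points on the circle, for degrees 3 and 5. The parameter $b$ is defined in (2.3).*

| $b$ | 0 | 0.25 | 0.5 | 0.779 |
|---|---|---|---|---|
| Efficiency | 0.500 | 0.384 | 0.386 | 0.410 |

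Few $T$-optimal designs are known analytically. Dette and Titoff (2009) related the criterion to uniform approximation. Using this relation, Dette, Melas and Shpilev (2012) proved a conjecture of Atkinson (2010). They found all optimal designs on $[-1,1]$ for $x^n+bx^{n-1}$ against polynomials of degree $n-2$, provided that
$$|b|\le b_n^*=n\tan^2\frac{\pi}{2n}.$$
For larger $|b|$ they gave a numerical procedure. The same authors later considered robust criteria [Dette, Melas and Shpilev (2013)] and Fourier models [Dette, Melas and Shpilev (2017)]. For Fourier models differing by three functions, their explicit results cover symmetric configurations within the same critical range, and the other cases are treated numerically. For several factors, Yue, Vandenberghe and Wong (2019) compute designs by semidefinite relaxation.

Our aim is to remove the bound on $b$ and to go beyond one factor. Section 2 embeds the one-factor problem in a two-factor problem on the circle. Sections 3 and 4 solve the latter for all values of its four relevant coefficients. The theorems of Dette, Melas and Shpilev (2012) correspond to a single segment in the complex $b$-plane. Section 5 carries the solution to the disc and the ball, and Section 6 applies it to Fourier models differing by three functions.

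Several ideas come from approximation theory. Zolotarev (1877) used elliptic functions to describe the polynomial of least deviation with two prescribed coefficients; see also Achieser (1956). A trigonometric analogue was studied by Ryzhakov (1969), and asymptotically by Peherstorfer (2010). We have not been able to consult Ryzhakov's text and claim no priority for the extremal function on the circle, which we derive in the form needed for the weights. That best approximation on the disc can be decided on its boundary was shown for monomials by Gearhart (1973); see also Reimer (1977) and Moale and Peherstorfer (2011). Section 5 deals with the case where the two highest homogeneous parts are both prescribed.

## 2. The $T$-optimal design problem in several factors

Observations $y=\eta(x)+\varepsilon$, with uncorrelated centered errors of equal variance, are taken at points of a compact set $\mathcal X\subset\mathbb R^d$. A design $\xi$ is a probability measure on $\mathcal X$ with finite support [Kiefer (1974)]. If the model $\eta_1$ is fixed and its rival ranges over a finite-dimensional linear space $\mathcal V$, a $T$-optimal design maximizes
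$$T(\xi)=\min_{p\in\mathcal V}\int(\eta_1-p)^2\,d\xi. \tag{2.1}$$
Let $\Pi_k$ denote the polynomials of total degree at most $k$. Until Section 6 we take $\eta_1\in\Pi_n$ and $\mathcal V=\Pi_{n-2}$, where $n\ge2$. We write $f\equiv g$ if $f-g\in\Pi_{n-2}$. The following form of the equivalence theorem will be used [cf. Dette and Titoff (2009)].

**Lemma 2.1.** *Let $\psi\in\eta_1+\mathcal V$ and $L=\max_{\mathcal X}|\psi|>0$. Suppose that some design satisfies*
$$|\psi|=L\ \text{ on }\operatorname{supp}\xi,\qquad \int\psi p\,d\xi=0\quad\text{for all }p\in\mathcal V. \tag{2.2}$$
*Then $\max T=L^2$, and the $T$-optimal designs are exactly the designs satisfying (2.2).*

*Proof.* Every design satisfies $T(\xi)\le\int\psi^2d\xi\le L^2$. The first inequality is an equality exactly under the second condition in (2.2), and the second exactly under the first. $\square$

A design satisfying (2.2) exists if and only if $\psi$ has minimal sup-norm in $\eta_1+\mathcal V$ [Rivlin and Shapiro (1961)].

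Now let $\mathcal X$ be the unit circle, with points $z=x_1+ix_2=e^{it}$. The space $\Pi_k$ restricts to the space $\mathcal T_k$ of real trigonometric polynomials of degree at most $k$. If $\eta_1$ has no $n$th harmonic, then either $T$ vanishes identically, or equal weights at the extrema of the $(n-1)$st harmonic are optimal [Dette, Melas and Shpilev (2017), Section 3.1]. In all other cases a rotation and a scaling give
$$\eta_1(\cos t,\sin t)\in\cos nt+2\operatorname{Re}\big(be^{i(n-1)t}\big)+\mathcal T_{n-2},\qquad b\in\mathbb C. \tag{2.3}$$
The one-factor model $2^{n-1}(x_1^n+bx_1^{n-1})$ has this form with the same real $b$.

Let $\psi_b$ be the element of least sup-norm in the set (2.3), and let $L(b)$ be its norm. By the alternation theorem, $\psi_b$ is unique. It is characterized by attaining its norm with alternating signs at $2n-2$ points of a period. Uniqueness gives
$$\psi_{be^{i\pi/n}}(t)=-\psi_b(t-\pi/n),\qquad \psi_{\bar b}(t)=\psi_b(-t). \tag{2.4}$$
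Thus multiplying $b$ by $e^{i\pi/n}$ rotates the optimal designs by $\pi/n$. Their structure depends on whether $b$ belongs to the star
$$\Sigma_n=\{re^{ij\pi/n}:\ 0\le r\le b_n^*,\ j=0,\dots,2n-1\}.$$

## 3. $T$-optimal designs for $b$ in the star $\Sigma_n$

By (2.4) it suffices to consider $0\le b\le b_n^*$. Put $c=b/n$ and
$$t_j=\arccos\Big((1+c)\cos\frac{j\pi}{n}-c\Big),\qquad t_{-j}=-t_j,\qquad j=0,\dots,n-1. \tag{3.1}$$
The condition $b\le b_n^*$ says precisely that $t_{n-1}$ is defined. As usual, $T_k$ and $U_k$ are the Chebyshev polynomials of the first and second kind.

**Theorem 3.1.** (a) *If $b=0$, the $T$-optimal designs on the circle are those with weights*
$$\frac1{2n}\Big(1+\alpha_1\cos\frac{j\pi}{n}+\alpha_2\sin\frac{j\pi}{n}\Big)$$
*at the angles $j\pi/n$, $j=0,\dots,2n-1$. Here $(\alpha_1,\alpha_2)$ ranges over the regular $2n$-gon on which these numbers are nonnegative.*

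(b) *If $0<b<b_n^*$, the $T$-optimal designs are those with weights*
$$\omega_j=\frac1n\cos^2\Big(\frac{j\pi}{2n}\Big)\Big(1+\alpha\tan\frac{t_j}{2}\Big),\qquad |j|\le n-1, \tag{3.2}$$
*at the angles (3.1), where $|\alpha|\le\cot(t_{n-1}/2)$. If $b=b_n^*$, the optimal design is unique. It is obtained by omitting the last factor in (3.2) and merging the angles $\pm t_{n-1}=\pm\pi$.*

*In all these cases $L(b)=(1+b/n)^n$.*

*Proof.* For (a) take $\psi=\cos nt$, whose extremal points are the angles $j\pi/n$. The second condition in (2.2) reads $\sum_j(-1)^j\omega_je^{ijk\pi/n}=0$ for $|k|\le n-2$. This says that the discrete Fourier expansion of $(\omega_j)$ contains only the frequencies $0,\pm1$.

For (b) take
$$\psi(t)=(1+c)^n\,T_n\Big(\frac{\cos t+c}{1+c}\Big),$$
the function used by Dette, Melas and Shpilev (2012). It belongs to the set (2.3), and its extremal points are the $t_j$, with signs $(-1)^j$. Put $w_0=\omega_0$ and, for $j\ge1$,
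$$w_j=\omega_j+\omega_{-j},\qquad v_j=(\omega_j-\omega_{-j})\sin t_j.$$
Splitting $\mathcal T_{n-2}$ into even and odd functions turns (2.2) into
$$\sum_{j=0}^{n-1}(-1)^jw_j\cos^kt_j=0\quad(0\le k\le n-2),\qquad 
\sum_{j=1}^{n-1}(-1)^jv_j\cos^kt_j=0\quad(0\le k\le n-3).$$
Each of these Vandermonde systems has a one-dimensional solution space. By (3.1) we may replace $\cos t_j$ by $\cos(j\pi/n)$ in both.

For $g\in\mathcal T_{n-1}$ we have $\sum_{j=0}^{2n-1}(-1)^jg(j\pi/n)=0$. Apply this to $g=(1+\cos t)\cos^kt$ and to $g=\sin^2t\cos^kt$. After normalization we obtain
$$w_0=\frac1n,\qquad w_j=\frac2n\cos^2\frac{j\pi}{2n},\qquad v_j=C\sin^2\frac{j\pi}{n}\qquad(j\ge1)$$
with a real constant $C$. Since $1-\cos t_j=(1+c)(1-\cos(j\pi/n))$, for $b<b_n^*$ we have
$$\frac{\sin^2(j\pi/n)}{\sin t_j}=\frac{2}{1+c}\cos^2\Big(\frac{j\pi}{2n}\Big)\tan\frac{t_j}2 .$$
This gives (3.2), and the bound on $\alpha$ is equivalent to nonnegativity of the weights. If $b=b_n^*$, then $v_{n-1}=0$ and hence $C=0$. Lemma 2.1 completes the proof. $\square$

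## 4. $T$-optimal designs for all other values of $b$

The complement of $\Sigma_n$ will be described by coordinates $\rho>0$ and $\sigma\in\mathbb R/2\pi\mathbb Z$. Put $h=2n\rho$ and $q=e^{-h}$, and let
$$\vartheta_1(u)=2\sum_{k\ge0}(-1)^kq^{(k+1/2)^2}\sin(2k+1)u,\qquad 
\vartheta_4(u)=1+2\sum_{k\ge1}(-1)^kq^{k^2}\cos2ku$$
be Jacobi's theta functions. With $\Lambda=\vartheta_4'/\vartheta_4$, define
$$b(\rho,\sigma)=e^{i\sigma}\,\frac{\vartheta_1(i\rho)\,\vartheta_4(n\sigma)}{i\,\vartheta_1'(0)\,\vartheta_4(n\sigma-i\rho)}\Big\{1-in\big[\Lambda(n\sigma+i\rho)-\Lambda(n\sigma)\big]\Big\}. \tag{4.1}$$
The series show that $b(\rho,\sigma)\sim e^{i\sigma}\sinh\rho$ as $\rho\to\infty$. Next put $a=(i\rho-n\sigma)/2$ and
$$A(u)=\frac{\vartheta_1(a-u)}{\vartheta_1(u-\bar a)},\qquad B(u)=\frac{\vartheta_4(u+a)}{\vartheta_4(u+\bar a)},$$
$$Z(u)=e^{i\sigma}\frac{\vartheta_4(2\bar a)}{\vartheta_4(2a)}A(u)B(u),\qquad F(u)=e^{-2iu}\Big(\frac{A(u)}{B(u)}\Big)^n. \tag{4.2}$$
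For real $u$ these four functions have modulus one. Hence $Z(u)=e^{it(u)}$ and $F(u)=e^{i\varphi(u)}$ with smooth real functions $t$ and $\varphi$.

**Theorem 4.1.** (a) *The map (4.1) is a bijection from $(0,\infty)\times\mathbb R/2\pi\mathbb Z$ onto $\mathbb C\setminus\Sigma_n$.*

(b) *Let $b=b(\rho,\sigma)$. For each integer $j$, the equation $\varphi(u)=j\pi$ has exactly one real solution $u_j$, and $\varphi'(u_j)>0$. The $T$-optimal design on the circle is unique and equals*
$$\xi^*=\begin{pmatrix}t(u_1)&\cdots&t(u_{2n-2})\\ \omega_1&\cdots&\omega_{2n-2}\end{pmatrix},\qquad 
\omega_j=\frac{t'(u_j)^2/\varphi'(u_j)}{\sum_{k=1}^{2n-2}t'(u_k)^2/\varphi'(u_k)}. \tag{4.3}$$
*Moreover, $T(\xi^*)=L(b)^2$, where*
$$L(b)=e^{\rho}\,\Big|\frac{\vartheta_4(n\sigma)}{\vartheta_4(n\sigma+i\rho)}\Big|^{2n}. \tag{4.4}$$

*Proof.* We prove (b) here and (a) in the Appendix. The following facts are standard [Whittaker and Watson (1927), Chapter 21]. The zeros of $\vartheta_1$ are simple and form the lattice $\Gamma=\pi\mathbb Z+ih\mathbb Z$. Furthermore,
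$$\vartheta_1(u+ih/2)=iq^{-1/4}e^{-iu}\vartheta_4(u),\qquad 
\vartheta_k(u+ih)=-q^{-1}e^{-2iu}\vartheta_k(u)\quad(k=1,4).$$
Write $u^*=ih/2-u$. It follows that $A$ and $B$ have period $\pi$ and satisfy
$$A(u+ih)=e^{-2\rho}A(u),\qquad B(u+ih)=e^{2\rho}B(u),$$
$$A(u^*)=-e^{-\rho}B(u),\qquad B(u^*)=-e^{\rho}A(u).$$
Because $h=2n\rho$, both $Z$ and $F$ are elliptic with respect to $\Gamma$, and
$$Z(u^*)=Z(u),\qquad F(u^*)=1/F(u). \tag{4.5}$$
The function $Z$ has order two, with zeros $a,a^*$ and poles $\bar a,(\bar a)^*$. These four points are distinct modulo $\Gamma$. The function $F$ has order $2n$, with a zero or a pole of order $n$ at each of them.

*Step 1: the extremal function.* The fibers of $Z$ are the pairs $\{u,u^*\}$. Its critical points are the four fixed points of $u\mapsto u^*$ on $\mathbb C/\Gamma$. This involution moves the real axis to the line $\operatorname{Im}u=h/2$. Hence $Z$ maps $\mathbb R/\pi\mathbb Z$ diffeomorphically onto the unit circle.

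Let $L$ denote the right-hand side of (4.4). By (4.5), $\frac L2(F+1/F)$ is a rational function of $Z$ whose only poles are at $0$ and $\infty$, both of order $n$. On the circle it is therefore a real trigonometric polynomial $\psi$ of degree $n$, and
$$\psi(t(u))=L\cos\varphi(u). \tag{4.6}$$
To find its highest harmonics, consider
$$G=\frac{Z^n}{F}=e^{in\sigma}\Big(\frac{\vartheta_4(2\bar a)}{\vartheta_4(2a)}\Big)^ne^{2iu}B(u)^{2n}.$$
Substitution gives $G(a)=1/L$ and
$$\frac{G'(a)}{G(a)}=2i-2n\big[\Lambda(n\sigma-i\rho)-\Lambda(n\sigma)\big],\qquad 
Z'(a)=-e^{i\sigma}\frac{\vartheta_1'(0)\,\vartheta_4(n\sigma+i\rho)}{\vartheta_1(i\rho)\,\vartheta_4(n\sigma)}.$$
By (4.1), the quotient of these two numbers is $2\bar b$. Near $u=a$ we thus have
$$\tfrac L2(F+1/F)=\tfrac12Z^{-n}+\bar b\,Z^{-(n-1)}+\cdots,$$
so $\psi$ belongs to the set (2.3).

*Step 2: the support.* In the strip $|\operatorname{Im}u|<h/2$, the functions $\vartheta_4(u)$ and $\vartheta_1(u)/\sin u$ have no zeros, have period $\pi$ and are real on the real axis. Along a real period, therefore, $B$ has winding number $0$. Likewise $A$ has the winding number of $\sin(a-u)/\sin(u-\bar a)$, which is $1$. Consequently
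$$t(u+\pi)=t(u)+2\pi,\qquad \varphi(u+\pi)=\varphi(u)+(2n-2)\pi. \tag{4.7}$$
So $F^2-1$ has at least $2n-2$ zeros on $\mathbb R/\pi\mathbb Z$. By (4.5) it has equally many on the line $\operatorname{Im}u=h/2$, and it vanishes at the four fixed points. Since $F^2-1$ has order $4n$, there are no further zeros and all zeros are simple.

It follows that $\varphi$ attains each level $j\pi$ exactly once, and with positive derivative. By (4.6), $\psi$ has exactly $2n-2$ extremal points $t(u_j)$. They are nondegenerate and have signs $(-1)^j$. In particular, $\psi=\psi_b$.

*Step 3: the weights.* For $|k|\le n-2$ consider the elliptic function
$$R_k=Z^k\,\frac{(Z'/Z)^2}{F-1/F}.$$
At a zero or pole of $Z$, the factor $Z^k(Z'/Z)^2$ has a pole of order at most $|k|+2\le n$, while $F-1/F$ has a pole of order $n$. At the four fixed points, the simple zero of $F-1/F$ is canceled by $Z'$. The only poles of $R_k$ are therefore the $u_j$ and $u_j^*$.

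Since $R_k(u^*)=-R_k(u)$, the residues at $u_j$ and $u_j^*$ are equal. The residues of an elliptic function sum to zero, and $F-1/F=2i\sin\varphi$ on the real axis. We conclude that
$$\sum_{j=1}^{2n-2}(-1)^j\,\frac{t'(u_j)^2}{\varphi'(u_j)}\,e^{ikt(u_j)}=0,\qquad |k|\le n-2.$$
Hence the design (4.3) satisfies (2.2). No other design does, because $\mathcal T_{n-2}$ is a Chebyshev space of dimension $2n-3$ and there are only $2n-2$ extremal points. $\square$

The one-factor problem is now solved for every $b$ by projection.

**Corollary 4.2.** *Let $b$ be real. The $T$-optimal designs on $[-1,1]$ for $x^n+bx^{n-1}$ against polynomials of degree $n-2$ are exactly the images under $x=\cos t$ of the $T$-optimal designs on the circle.*

*The function $\rho\mapsto b(\rho,0)$ is an increasing bijection from $(0,\infty)$ onto $(b_n^*,\infty)$. For $b=\pm b(\rho,0)$, take $\sigma=0$ and $t(0)=\varphi(0)=0$. The unique optimal design is supported at the points $\pm\cos t(u_j)$, $j=0,\dots,n-1$, where $\pm$ is the sign of $b$. Its weights are proportional to $t'(u_j)^2/\varphi'(u_j)$, with the first and the last of these numbers halved.*

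*Proof.* For real $b$ the function $\psi_b$ is even. Hence $\psi_b(t)=P(\cos t)$ with $P\equiv2^{n-1}(x^n+bx^{n-1})$. The image of a design satisfying (2.2) for $\psi_b$ satisfies (2.2) for $P$. Conversely, the symmetric lift of a design satisfying (2.2) for $P$ satisfies it for $\psi_b$. This proves the first assertion.

Formula (4.1) gives $b(\rho,-\sigma)=\overline{b(\rho,\sigma)}$ and $b(\rho,\pi)=-b(\rho,0)$. By Theorem 4.1(a), $b(\rho,\sigma)$ is thus real exactly for $\sigma\in\{0,\pi\}$. The continuous injective function $b(\cdot,0)$ avoids $[-b_n^*,b_n^*]$ and tends to $+\infty$. It is therefore increasing, and its range is $(b_n^*,\infty)$.

For $\sigma=0$ the functions $t$ and $\varphi$ are odd. By (4.7), $u_0=0$, $u_{n-1}=\pi/2$ and $t(\pi/2)=\pi$. Projecting (4.3) gives the design for positive $b$, and the reflection $x\mapsto-x$ gives it for negative $b$. $\square$

For $|b|\le b_n^*$, Corollary 4.2 and Theorem 3.1 return Theorems 3.1 and 3.2 of Dette, Melas and Shpilev (2012).

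**Example 4.1.** Let $n=5$, so that $b_5^*\approx0.528$. For $\rho=\log2$ and $\sigma=0$ we have $q=2^{-10}$, $b\approx0.779$ and $L(b)\approx2.045$. To three decimals, the $T$-optimal design on $[-1,1]$ is
$$\begin{pmatrix}-1&-0.505&0.204&0.780&1\\0.048&0.150&0.260&0.350&0.193\end{pmatrix}.$$

## 5. $T$-optimal designs on the disc and the ball

In this section $n\ge3$. On the disc the criterion depends on all $2n+1$ coefficients of degree $n$ and $n-1$, and interior points can be useful. For instance, let $\eta_1=\operatorname{Re}z^3+\beta|z|^2$ with $\beta>1$. The design with mass $1/2$ at the origin and $1/6$ at each cube root of unity has $T=(1+\beta)^2/4$, whereas designs on the circle have $T\le1$. Some condition on the model is therefore needed.

Normalize $\eta_1$ as in (2.3), and write $\eta_1\equiv2^{n-1}(H+K)$, where $H$ and $K$ are forms of degree $n$ and $n-1$. Put
$$\ell(\gamma)=x_1\cos\gamma+x_2\sin\gamma,\qquad \ell_j=\ell(j\pi/n),\qquad \nu=e^{2\pi i/n}.$$
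The forms $\ell_0^n,\dots,\ell_{n-1}^n$ are linearly independent, and $2^{n-1}\ell_j^n$ has highest harmonic $(-1)^j\cos nt$. They are thus a basis of the forms of degree $n$ that have no term $\sin nt$ on the circle. Hence
$$H=\sum_{j=0}^{n-1}(-1)^j\lambda_j\ell_j^n,\qquad \sum_{j=0}^{n-1}\lambda_j=1, \tag{5.1}$$
with unique real $\lambda_j$. The form
$$K_0=\sum_{j=0}^{n-1}(-1)^j\lambda_j\,\ell_j^{n-2}\operatorname{Re}(b\nu^{-j}z)$$
has the same highest harmonic as $K$. Therefore $K-K_0=|z|^2S$ for a form $S$ of degree $n-3$. Let $\|S\|$ be the minimum of $\sum|s_k|$ over all finite representations $S=\sum s_k\ell(\gamma_k)^{n-3}$.

**Theorem 5.1.** *If*
$$8\|S\|\le n\min_j\lambda_j, \tag{5.2}$$
*then the $T$-optimal designs on the circle, given in Theorems 3.1 and 4.1, are $T$-optimal on the unit disc. If the inequality is strict, there are no other $T$-optimal designs.*

*Proof.* We extend $\psi_b$ to the disc without increasing its norm $L=L(b)$. Write $\psi_b=\operatorname{Re}\sum_{k=0}^na_ke^{ikt}$, where $a_n=1$ and $a_{n-1}=2b$. For an angle $\gamma$ put $s=\ell(\gamma)$, $s'=\ell(\gamma+\pi/2)$, $\zeta=e^{2i\gamma}$ and
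$$f_k=e^{ik\gamma}\big(T_k(s)+is'U_{k-1}(s)\big),\qquad U_{-1}=0.$$
The polynomial $f_k$ equals $e^{ikt}$ on the circle and is affine on every chord on which $s$ is constant. Since $2e^{i\gamma}s=z+\zeta\bar z$, the Chebyshev recursion gives
$$f_0=1,\qquad f_1=z,\qquad f_{k+1}=(z+\zeta\bar z)f_k-\zeta f_{k-1}. \tag{5.3}$$

Let $P_j=\operatorname{Re}\sum a_kf_k$ for $\gamma=j\pi/n$. It interpolates $\psi_b$ linearly along parallel chords, so $|P_j|\le L$ on the disc. By (5.3), $f_k-z(z+\zeta\bar z)^{k-1}$ has degree at most $k-2$. Hence
$$P_j\equiv2^{n-1}(-1)^j\big[\ell_j^n+\ell_j^{n-2}\operatorname{Re}(b\nu^{-j}z)\big],\qquad 
P:=\sum_j\lambda_jP_j\equiv2^{n-1}(H+K_0).$$
Also by (5.3), for $k\le n$ the function $f_k$ is a polynomial in $\zeta$ of degree less than $n$ with constant term $z^k$. Averaging over $\zeta=\nu^j$ shows that $\bar P=\frac1n\sum_jP_j$ is the harmonic extension of $\psi_b$. We claim that
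$$|\bar P(z)|\le L-(1-|z|^2). \tag{5.4}$$

Fix $|z|<1$ and a sign. By the Fejér–Riesz theorem, $L\pm\psi_b=|\sum_{k=0}^np_kw^k|^2$ for $w=e^{it}$, and comparison of the highest harmonics gives $|p_0p_n|=1/2$. In the $L^2$-space of the Poisson measure of $z$ we have $\langle w^k,w^l\rangle=z^{k-l}$ for $k\ge l$. So $w^n-zw^{n-1}$ and $1-\bar zw$ are orthogonal to each other and to $w,\dots,w^{n-1}$, and both have squared norm $1-|z|^2$. It follows that
$$L\pm\bar P(z)=\Big\|\sum_kp_kw^k\Big\|^2\ge(|p_0|^2+|p_n|^2)(1-|z|^2)\ge1-|z|^2,$$
which proves (5.4).

Put $\lambda=n\min_j\lambda_j\in[0,1]$. Then $P$ is a convex combination of $\bar P$, with weight $\lambda$, and the $P_j$. Thus $|P|\le L-\lambda(1-|z|^2)$.

Take a minimal representation of $S$ and put $\tilde S=2^{4-n}\sum s_kT_{n-3}(\ell(\gamma_k))$; for $n=3$ put $\tilde S=S$. Then $\tilde S-S$ has degree at most $n-5$, and $|\tilde S|\le2^{4-n}\|S\|$ on the disc. The polynomial
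$$\Psi=P-2^{n-1}(1-|z|^2)\tilde S$$
satisfies $\Psi\equiv\eta_1$ and equals $\psi_b$ on the circle. On the disc,
$$|\Psi|\le L-(\lambda-8\|S\|)(1-|z|^2). \tag{5.5}$$
Both assertions now follow from Lemma 2.1. $\square$

Every one-factor model satisfies (5.2), with $\lambda_0=1$ and $S=0$. For $\eta_1=\operatorname{Re}(z^n+2bz^{n-1})$ we have $\lambda_j=1/n$ and $S=0$. So the strict inequality holds on an open set of models in which every $b\in\mathbb C$ occurs. The next result gives a condition in terms of the asymptotes of the curve $\eta_1=0$, with no restriction on their directions.

**Corollary 5.2.** *Let $\eta_1\equiv2^{n-1}\prod_{k=1}^n(\ell(\gamma_k)+c_k)$ with real $\gamma_k$ and $c_k$, rotated so that $\sum\gamma_k=0$. If $|c_k|\le1/(16n)$ for all $k$, then the $T$-optimal designs on the circle for*
$$b=\sum_{k=1}^nc_ke^{i\gamma_k}$$
*are $T$-optimal on the disc. They are the only ones if the lines $\ell(\gamma_k)=0$ do not all coincide.*

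*Proof.* Here $H=\prod_k\ell(\gamma_k)$ and $K=\sum_kc_k\prod_{r\ne k}\ell(\gamma_r)$, which gives the value of $b$. Put $\zeta_k=e^{2i\gamma_k}$, so that $\prod\zeta_k=1$. Let $\delta$ be the average of $\sin^2(\gamma_k-\gamma_l)$ over the pairs $k\ne l$, and let $\tau$ be a uniformly distributed random permutation of $1,\dots,n$.

Equation (5.1) reads $\prod_k(z+\zeta_k\bar z)=\sum_j\lambda_j(z+\nu^j\bar z)^n$. Comparing coefficients gives
$$\sum_j\lambda_j\nu^{jm}=E_m:=\mathbb E\big[\zeta_{\tau(1)}\cdots\zeta_{\tau(m)}\big],\qquad 0\le m\le n. \tag{5.6}$$
Fix $j$ and let $Y_m=\nu^{-jm}\zeta_{\tau(1)}\cdots\zeta_{\tau(m)}$. Since $\overline{E_m}=E_{n-m}$, inversion of (5.6) yields
$$n^2\lambda_j=n\sum_{m=0}^{n-1}\nu^{-jm}E_m=\mathbb E\,\big|Y_0+\dots+Y_{n-1}\big|^2. \tag{5.7}$$
Condition on the unordered pairs $\{\tau(m),\tau(m+1)\}$ for odd $m\le n-1$. The $Y_m$ with even $m$ are then fixed. Those with odd $m$ are independent, with variances $\sin^2(\gamma_{\tau(m)}-\gamma_{\tau(m+1)})$. Therefore
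$$n\lambda_j\ge\frac{\lfloor n/2\rfloor}{n}\,\delta\ge\frac{n-1}{2n}\,\delta. \tag{5.8}$$
Identity (5.7) holds in every positive degree. Together with (5.1), it shows that any product of $n-3$ forms $\ell(\gamma)$ has norm at most one. This last fact also follows from a theorem of Banach (1938).

By (5.6), $\sum_j\lambda_j(z+\nu^j\bar z)^{n-2}$ is the average of $\prod_{r\ne l,m}(z+\zeta_r\bar z)$ over the pairs $l\ne m$. Hence
$$K_0=\frac1{n(n-1)}\sum_kc_k\sum_{l\ne m}\ell(\gamma_l+\gamma_m-\gamma_k)\prod_{r\ne l,m}\ell(\gamma_r).$$
If $k\in\{l,m\}$, the inner summand is $\prod_{r\ne k}\ell(\gamma_r)$. For the other summands we use
$$\ell(\gamma_l)\ell(\gamma_m)-\ell(\gamma_k)\ell(\gamma_l+\gamma_m-\gamma_k)=|z|^2\sin(\gamma_l-\gamma_k)\sin(\gamma_m-\gamma_k).$$
This gives
$$S=\frac1{n(n-1)}\sum_{k,l,m\text{ distinct}}c_k\sin(\gamma_l-\gamma_k)\sin(\gamma_m-\gamma_k)\prod_{r\ne k,l,m}\ell(\gamma_r).$$
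Bounding each product of sines by the mean of their squares, we get $\|S\|\le(n-2)\,\delta\max_k|c_k|$. Thus $8\|S\|\le(n-2)\delta/(2n)$. By (5.8), condition (5.2) holds, and it holds strictly if $\delta>0$. $\square$

We turn to $d\ge3$ factors. For a circle $C$ on the unit sphere, let $L(\eta_1,C)$ be the uniform distance on $C$ from $\eta_1$ to $\Pi_{n-2}$. After the normalization (2.3), it is given by Theorems 3.1 and 4.1. In the next theorem, $\eta_1$ may involve all $d$ factors and all their interactions.

**Theorem 5.3.** *Let $\eta_1^0(x_1,x_2)$ satisfy (5.2) strictly, with $b\notin\Sigma_n$. Every polynomial $\eta_1$ of degree $n$ in $d$ variables that is sufficiently close to $\eta_1^0$ has a unique $T$-optimal design on the unit ball of $\mathbb R^d$. It is the design (4.3) for the restriction of $\eta_1$ to the circle $C$ on the unit sphere that maximizes $L(\eta_1,C)$.*

*Proof.* Write $x=(z,v)$ with $v\in\mathbb R^{d-2}$. By (5.5) there is a polynomial $\Psi_0(z)\equiv\eta_1^0$ with
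$$|\Psi_0|\le L_0-\kappa(1-|z|^2),\qquad\kappa>0. \tag{5.9}$$
On the ball, $|\Psi_0|=L_0$ only at $2n-2\ge4$ points $x_j^0$ of the circle $C_0=\{|z|=1,\ v=0\}$.

*Step 1: locating the circle.* The circles on the sphere, including single points, form a compact set on which $L(\eta_1,C)$ is jointly continuous. Clearly $L(\eta_1^0,C)\le L_0$. In the case of equality, the alternation theorem forces $C$ to contain all $x_j^0$, so $C=C_0$. Consequently any maximizing circle $C$ tends to $C_0$ as $\eta_1\to\eta_1^0$.

After a rotation tending to the identity, $C=\{|z|=r,\ v=v_0\}$ with $v_0\to0$. The parameter $b$ of $\eta_1$ on $C$ eventually lies outside the closed set $\Sigma_n$. Let $\psi$, $x_j=(z_j,v_0)$ and $\omega_j$ be the extremal function, support points and weights on $C$ from Theorem 4.1. Put $\mu_j=\omega_j\operatorname{sign}\psi(x_j)$.

Best approximations from $\mathcal T_{n-2}$ are unique and hence depend continuously on the data. So $\psi$ tends to the restriction of $\Psi_0$ to $C_0$. As the extrema of the latter are nondegenerate, $x_j\to x_j^0$. By adding to $\Psi_0+\eta_1-\eta_1^0$ a small harmonic polynomial in $z$ of degree at most $n-2$, we obtain $\Psi\equiv\eta_1$ with $\Psi=\psi$ on $C$ and $\Psi\to\Psi_0$.

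*Step 2: making the support points critical on the sphere.* For a coordinate vector $e$ of $\mathbb R^{d-2}$, the field
$$V_e=\big(-(v_0\cdot e)z/r^2,\ e\big)$$
is tangent to the sphere along $C$. These fields and the tangent of $C$ span the tangent spaces of the sphere.

Let $f(z)$ be real and affine. The plane $v=v_0+\epsilon f(z)e$ cuts the sphere in a circle $C_\epsilon$. Parametrize $C_\epsilon$ by its angle, smoothly in $\epsilon$, and let $x_j(\epsilon)$ be the point with the same angle as $x_j$. Its velocity at $\epsilon=0$ is $f(z_j)V_e$ plus a vector tangent to $C$. The $\mu_j$ annihilate $\mathcal T_{n-2}$ and $\sum|\mu_j|=1$. Hence
$$\sum_j\mu_j\Psi(x_j(\epsilon))\le L(\eta_1,C_\epsilon)\le L(\eta_1,C),$$
with equality at $\epsilon=0$. Differentiate, and recall that the $x_j$ are critical points on $C$. This gives
$$\sum_j\mu_jf(z_j)g_j=0,\qquad\text{where } g_j=V_e\cdot\nabla\Psi(x_j).$$

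As $f$ varies, these are three independent conditions on $(g_j)\in\mathbb R^{2n-2}$. The values of every element of $\mathcal T_{n-3}$ satisfy them, and $\dim\mathcal T_{n-3}=2n-5$. Therefore $g_j=p_e(z_j)$ for a harmonic polynomial $p_e$ of degree at most $n-3$. Since $\Psi_0$ does not depend on $v$ and $v_0\to0$, we have $g_j\to0$ and so $p_e\to0$. Replace $\Psi$ by
$$\Psi-\sum_e\big((v-v_0)\cdot e\big)\,p_e(z).$$
This preserves the properties obtained in Step 1, and every $x_j$ is now a critical point of $\Psi$ on the sphere.

*Step 3: the global bound.* By (5.9), $|\Psi_0|$ has a positive outward radial derivative at $x_j^0$. Its restriction to the sphere has a negative definite Hessian there, because it is even in $v$, is at most $L_0-\kappa|v|^2$, and has a nondegenerate maximum along $C_0$.

Both properties persist for $|\Psi|$ on a small fixed neighborhood of $x_j^0$ in the ball. On this neighborhood $|\Psi|$ therefore has its unique maximum at $x_j$, with value $L(\eta_1,C)$. Outside these neighborhoods, $|\Psi|<L(\eta_1,C)$ by uniform convergence. By Lemma 2.1, the design on $C$ is optimal and every optimal design is supported on $C$. Uniqueness follows from Theorem 4.1. $\square$

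## 6. Concluding remarks and further discussion

On the interval and on the circle, the $T$-optimal designs for degrees $n-2$ and $n$ are now described for all coefficients. Outside $\Sigma_n$ the description is parametric, as is Zolotarev's solution of the approximation problem. For a given $b$, one inverts (4.1) and solves the scalar equations $\varphi(u)=j\pi$. On the disc and the ball our conditions are sufficient only, and the problem for arbitrary coefficients remains open.

We close with the Fourier models of Dette, Melas and Shpilev (2017) that differ by three functions. If both highest harmonics are present, a rotation and a scaling bring their problem to the form
$$\eta_1=\cos nt+2p\cos((n-1)t+\chi),\qquad 
\mathcal V=\mathcal T_{n-2}+\mathbb R\sin((n-1)t+\chi), \tag{6.1}$$
with $p>0$. By (2.4) we may assume $|\chi|\le\pi/(2n)$.

**Theorem 6.1.** *Problem (6.1) has a unique $T$-optimal design. Put*
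$$p^*=n\cos\chi\;\frac{\cos2\chi-\cos(\pi/n)}{1+\cos(\pi/n)}.$$
*If $p\le p^*$, it is the design of Theorem 3.1(b) with $b=p/\cos\chi$ and $\alpha=\tan\chi$. If $p>p^*$, it is the design (4.3) for a minimizer $b$ of $L(b)$ on the line $\operatorname{Re}(be^{-i\chi})=p$. It has $2n-1$ support points if $p<p^*$, and $2n-2$ otherwise.*

*Proof.* For $b$ on this line, $\psi_b\in\eta_1+\mathcal V$. Condition (2.2) for $\psi_b$ and $\mathcal V$ says that $\xi$ is one of the designs of Sections 3 and 4 and that, in addition,
$$\int\psi_b(t)\sin((n-1)t+\chi)\,d\xi=0. \tag{6.2}$$
If $b$ minimizes $L$ on the line, such a design exists, by the remark after Lemma 2.1.

Consider first $b\in(0,b_n^*]$, so that $b=p/\cos\chi$. We have
$$\tan(t/2)\sin(n-1)t+\cos(n-1)t\in\mathcal T_{n-2}.$$
For the weights (3.2), condition (6.2) therefore becomes $M(\sin\chi-\alpha\cos\chi)=0$, where $M=\sum_{j=0}^{n-1}(-1)^jw_j\cos(n-1)t_j$. For $b=b_n^*$ we read $\alpha=0$. The number $M$ is not zero, since a nonzero measure on $n$ points cannot annihilate all polynomials of degree $n-1$. Thus $\alpha=\tan\chi$. This value is admissible exactly if $2|\chi|\le\pi-t_{n-1}$, which by (3.1) means $p\le p^*$.

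Conversely, $p\le p^*$ implies $p/\cos\chi\le b_n^*$, so Lemma 2.1 proves the assertion in this case. There are $2n-1$ distinct points with positive weight exactly if $p<p^*$.

Now let $p>p^*$, and suppose that a minimizer lies on the arm of $\Sigma_n$ with argument $j\pi/n$. By (2.4), the preceding calculation applies with $\chi'=\chi-j\pi/n$, which can be taken in $(-\pi/2,\pi/2)$ because $p>0$. It gives $2|\chi'|\le\pi-t_{n-1}<\pi/n$. Hence $j=0$ and $p\le p^*$, a contradiction. The minimizer is therefore outside $\Sigma_n$, and Theorem 4.1 applies. $\square$

For example, take $n=2$ and the model $\cos x+\beta_1\sin2x+\beta_2\cos2x$ with $\beta_2>0$. Then $\tan2\chi=\beta_1/\beta_2$, and the optimal design has three points exactly if $\beta_2>1/(4\cos\chi)$. As $|\beta_1|\to\infty$, this threshold increases from $1/4$ to $\sqrt2/4$. The latter is the limit that Dette, Melas and Shpilev (2017) found numerically.

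## Appendix: Proof of Theorem 4.1(a)

Fix $b\in\mathbb C$ and write $\psi=\psi_b$ and $L=L(b)$. As a function of $z=e^{it}$, $L^2-\psi^2$ has $4n$ zeros in $\mathbb C\setminus\{0\}$, placed symmetrically with respect to the circle. Let $N$ be the number of zeros on the circle, counted with their even multiplicities. By the alternation theorem, $N\in\{4n-4,4n-2,4n\}$.

The formulas in Section 3 give $N\ge4n-2$ for $b\in\Sigma_n$; at $b=b_n^*$ the zero $t=\pi$ is fourfold. Step 2 of the proof of Theorem 4.1(b) gives $N=4n-4$ for $b=b(\rho,\sigma)$. Hence $b(\rho,\sigma)\notin\Sigma_n$, and it remains to prove the following three statements.

**(i) If $N\ge4n-2$, then $b\in\Sigma_n$.** The function $R=(d\psi/dt)^2/(L^2-\psi^2)$ is rational in $z$. It is finite and nonnegative on the circle and equals $n^2$ at $z=0$ and $z=\infty$. If $N=4n$, it has no poles. Then $R=n^2$, so $\psi''=-n^2\psi$ and $b=0$.

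Let $N=4n-2$. The two remaining zeros are those of $D_1=1+2c+\cos(t-t_0)$ for some $c>0$ and real $t_0$. The function $(R-n^2)D_1$ has no poles and is therefore constant. At least $2n-1$ of the $2n$ zeros of $\psi'$ lie on the circle, and so by symmetry all of them do. Thus $R$ has a zero on the circle, and this is its minimum there. That determines the constant:
$$R=n^2\,\frac{1+\cos(t-t_0)}{1+2c+\cos(t-t_0)}=\frac{n^2(y')^2}{1-y^2},\qquad y=\frac{\cos(t-t_0)+c}{1+c}.$$
Integration over a short interval gives
$$\psi/L=\cos\beta\;T_n(y)+\sin\beta\,\sqrt{1-y^2}\;U_{n-1}(y)$$
with a constant $\beta$. The function $1-y^2$ has simple zeros at the zeros of $D_1$, so it is not the square of a rational function of $z$. Hence $\sin\beta=0$ and $\psi=\pm LT_n(y)$.

Comparison with (2.3) shows that $t_0$ is a multiple of $\pi/n$ and that $b=nce^{it_0}$. If $nc>b_n^*$, then $\min y>-\cos(\pi/n)$, and $\psi$ has at most $2n-3$ extremal points. This is impossible, so $b\in\Sigma_n$.

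**(ii) If $N=4n-4$, then $b$ is a value of (4.1).** We can write $L^2-\psi^2=Q^2D$. Here $Q\in\mathcal T_{n-1}$ has simple zeros at the $2n-2$ alternation points, and $D$ has exact degree two and is positive on the circle.

The two zeros of $D$ inside the disc are distinct. Otherwise $D=D_1^2$ with $D_1\in\mathcal T_1$. The Laurent polynomial $\psi+iQD_1$ would then have no zeros in $\mathbb C\setminus\{0\}$ and would be a monomial, giving $\psi=\cos nt$ and $N=4n$.

The Riemann surface of $\sqrt D$ over the closed disc is thus a double cover with two branch points, that is, an annulus. It is not branched at $0$, where $D$ has a double pole. Identify it conformally with
$$\mathcal A=\{0\le\operatorname{Im}u\le h/2\}/\pi\mathbb Z,$$
and put $\rho=h/(2n)$. On $\mathcal A$, the coordinate $z$ becomes a function $\tilde Z$ with two simple zeros $a_1,a_2$. Put
$$\tilde F=(\psi+iQ\sqrt D)/L.$$
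Both $\tilde Z$ and $\tilde F$ have modulus one on the boundary. Exchanging the sheets turns $\tilde F$ into $1/\tilde F$, and $\tilde F+1/\tilde F=2\psi/L$. So $\tilde F$ has a zero of order $n$ at one of the two points, say $a_1$, a pole of order $n$ at $a_2$, and no other zeros or poles.

Along the real period, $\tilde Z$ has winding number $1$. On the same curve, $\operatorname{Im}\tilde F$ vanishes and changes sign at exactly $2n-2$ points, where $\tilde F$ is alternately $1$ and $-1$. The winding number of $\tilde F$ is therefore $\pm(n-1)$, and we choose the sign of $Q$ so that it is $n-1$.

By Jensen's formula for an annulus, a meromorphic function on $\mathcal A$ with modulus one on the boundary has winding number
$$\sum_u\operatorname{ord}(u)\,m(u),\qquad m(u)=1-\frac{2\operatorname{Im}u}{h},$$
along the real period. Consequently
$$m(a_1)+m(a_2)=1,\qquad n\big(m(a_1)-m(a_2)\big)=n-1.$$
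Thus $\operatorname{Im}a_1=\rho/2$, and after a real translation $a_2=a_1^*$. Define $\sigma$ by $a_1=(i\rho-n\sigma)/2$, and take $Z$ and $F$ from (4.2).

The quotients $\tilde Z/Z$ and $\tilde F/F$ have no zeros or poles in $\mathcal A$. By (4.5) they have modulus one on both boundary curves, so they are constant. In particular, the exchange of sheets is $u\mapsto u^*$, and this forces $\tilde F=\pm F$. Hence $\psi_b$ is a real multiple of a translate of $\psi_{b(\rho,\sigma)}$.

Both functions have highest harmonic $\cos nt$. So the translation is by some $j\pi/n$, and the factor is $(-1)^j$. By (2.4) and (4.1),
$$b=e^{ij\pi/n}b(\rho,\sigma)=b(\rho,\sigma+j\pi/n).$$

**(iii) The map (4.1) is injective.** The four branch values of $Z$ are the zeros of $L^2-\psi^2$ off the circle, so they are determined by $b$. Suppose that $b(\rho,\sigma)=b(\rho_1,\sigma_1)$, and denote the objects belonging to $(\rho_1,\sigma_1)$ by $\mathcal A_1$, $Z_1$ and $a_1$. Then $Z$ on $\mathcal A$ and $Z_1$ on $\mathcal A_1$ are equivalent double covers of the disc.

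The two annuli have the same modulus, so $\rho_1=\rho$. After composition with $u\mapsto u^*$ if necessary, the equivalence is a real translation $u\mapsto u+s$. It maps zeros to zeros and preserves imaginary parts. Hence $a_1=a+s$ and $a_1^*=a^*+s$ modulo $\pi$. It follows that $2(a_1-a)\in\pi\mathbb Z$, that is, $\sigma_1=\sigma+j\pi/n$ for an integer $j$. Then $e^{ij\pi/n}b=b\ne0$, and so $\sigma_1=\sigma$ modulo $2\pi$. $\square$

## References

Achieser, N. I. (1956). *Theory of Approximation*. Ungar, New York.

Atkinson, A. C. (2010). The non-uniqueness of some designs for discriminating between two polynomial models in one variable. In *mODa 9: Advances in Model-Oriented Design and Analysis* 9–16.

Atkinson, A. C. and Fedorov, V. V. (1975). The design of experiments for discriminating between two rival models. *Biometrika* **62** 57–70.

Banach, S. (1938). Über homogene Polynome in $(L^2)$. *Studia Math.* **7** 36–44.

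Dette, H., Melas, V. B. and Shpilev, P. (2012). $T$-optimal designs for discrimination between two polynomial models. *Ann. Statist.* **40** 188–205.

Dette, H., Melas, V. B. and Shpilev, P. (2013). Robust $T$-optimal discriminating designs. *Ann. Statist.* **41** 1693–1715.

Dette, H., Melas, V. B. and Shpilev, P. (2017). $T$-optimal discriminating designs for Fourier regression models. *Comput. Statist. Data Anal.* **113** 196–206. arXiv:1512.07441.

Dette, H. and Titoff, S. (2009). Optimal discrimination designs. *Ann. Statist.* **37** 2056–2082.

Gearhart, W. B. (1973). Some Chebyshev approximations by polynomials in two variables. *J. Approx. Theory* **8** 195–209.

Hunter, W. G. and Reiner, A. M. (1965). Designs for discriminating between two rival models. *Technometrics* **7** 307–323.

Kiefer, J. (1974). General equivalence theory for optimum designs (approximate theory). *Ann. Statist.* **2** 849–879.

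Moale, I. and Peherstorfer, F. (2011). Explicit min-max polynomials on the disc. *J. Approx. Theory* **163** 707–723.

Peherstorfer, F. (2010). On some classical problems concerning $L_\infty$-extremal polynomials with constraints. arXiv:1001.0469.

Reimer, M. (1977). On multivariate polynomials of least deviation from zero on the unit ball. *Math. Z.* **153** 51–58.

Rivlin, T. J. and Shapiro, H. S. (1961). A unified approach to certain problems of approximation and minimization. *J. Soc. Indust. Appl. Math.* **9** 670–699.

Ryzhakov, I. Yu. (1969). The trigonometrical analogue of a problem of E. I. Zolotarev (in Russian). *Izv. Vyssh. Uchebn. Zaved. Mat.* no. 8, 75–88.

Stigler, S. M. (1971). Optimal experimental design for polynomial regression. *J. Amer. Statist. Assoc.* **66** 311–318.

Whittaker, E. T. and Watson, G. N. (1927). *A Course of Modern Analysis*, 4th ed. Cambridge Univ. Press.

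Yue, Y., Vandenberghe, L. and Wong, W. K. (2019). $T$-optimal designs for multi-factor polynomial regression models via a semidefinite relaxation method. *Stat. Comput.* **29** 725–738. arXiv:1807.08213.

Zolotarev, E. I. (1877). Application of elliptic functions to questions of functions deviating least and most from zero (in Russian). *Zap. Imp. Akad. Nauk St. Petersburg* **30**, no. 5.
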